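# The price of instance-optimality for polynomial functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The collision norm $\|\mu\|_2^2$ is a quadratic polynomial in the masses of a distribution. Answering a question of Batu, Adar (2026) gave one estimator for it whose expected sample complexity, on every $\mu$, is within a constant factor of the cost $\mathrm{OPT}(\mu)$ of the best correct algorithm tailored to $\mu$.

We determine how far this extends to arbitrary polynomials. Consider estimating, with probability $2/3$, a known polynomial of fixed degree $k$ over $N$ elements. In the worst case over the polynomial and the accuracy, the best competitive ratio is $\Theta((\log N/\log\log N)^{1/4})$ for $k=2$ and $\Theta(N^{1/2-1/k})$ for $k\ge3$. Regardless of $N$, $O(\mathrm{OPT}(\mu)^{2k/(k+1)})$ expected samples suffice, and this exponent is optimal. A single unbiased estimator attains all of these upper bounds, and on the collision norm it attains Adar's bound.

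## 1 Introduction

Many quantities that are estimated by sampling have the form
$$\theta(\mu)=\mathbb E\,h(X_1,\dots,X_k),$$
where $h$ is a known kernel and the $X_i$ are independent samples from an unknown distribution $\mu$. Examples include means, variances, the moments $\|\mu\|_k^k$, Kendall's $\tau$, squared kernel distances to a reference distribution, and subgraph densities in a known graph with unknown vertex weights. Over a finite domain, these are exactly the polynomials of degree at most $k$ in the masses of $\mu$. Hoeffding [Hoe48] computed the variance of their standard unbiased estimator, the U-statistic. That variance depends on $\mu$, so it does not tell an algorithm when to stop.

Let $\mathrm{OPT}(\mu)$ be the least expected number of samples drawn from $\mu$ by an algorithm that is correct on all inputs. The minimizing algorithm may have a complete description of $\mu$ built in. An algorithm is *instance-optimal* if its cost is $O(\mathrm{OPT}(\mu))$ for all $\mu$ at once.

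For $k=1$ such algorithms exist. They are due to Dagum, Karp, Luby and Ross [DKLR00] for relative error, and to Narayanan, Rozhoň, Tětek and Thorup [NRTT24] for additive error. For the kernel $h(x,y)=\mathbf 1[x=y]$, Batu and Canonne [BC17] gave an adaptive estimator, and Batu asked whether the second-moment bound can be met without knowing the variance. Adar [Ada26] showed that it can. For relative error $\varepsilon$, the optimal cost is $\Theta(1/(\varepsilon\|\mu\|_2)+t_\mu/\varepsilon^2)$, where $t_\mu=\|\mu\|_3^3/\|\mu\|_2^4-1$, and one unbiased estimator achieves it.

Adar's algorithm relies on relations between the $L_2$- and $L_3$-norms, and leaves open whether the result belongs to this one kernel or to polynomials in general. For general U-statistics there are empirical Bernstein bounds [PAR10] and, in degree two, asymptotic confidence sequences [CHL26], but these do not compete with $\mathrm{OPT}(\mu)$. Instance-dependent bounds for moments under weighted sampling appear in [BMP26]. Competitive ratios have also been studied for closeness testing [ADJ+11] and uniformity testing [BCW25], against algorithms that know the input only up to relabeling.

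We find the optimal ratio in every degree. Throughout, $k$ is fixed and hidden constants depend only on $k$. The success probability is $2/3$. The error is either additive, or relative with $h\ge0$ and $\varepsilon\le1/2$. For $N\ge16$, put
$$\rho_1(N)=1,\qquad \rho_2(N)=\Big(\frac{\ln N}{\ln\ln N}\Big)^{1/4},\qquad \rho_k(N)=N^{1/2-1/k}\quad(k\ge3).$$

**Theorem 1.1** (Short form of Lemmas 4.1 and 4.5). *For every bounded kernel of order $k$ over a finite or countable domain, and every $\varepsilon$, there is an estimator that is correct on all inputs and satisfies the following on every $\mu$ (with $\theta(\mu)>0$, if the error is relative).*

- *Its output is unbiased.*
- *Its expected sample complexity is $O(\mathrm{OPT}(\mu)^{2k/(k+1)})$.*
- *If the domain has at most $N$ elements, its expected sample complexity is also $O(\rho_k(N)\cdot\mathrm{OPT}(\mu))$.*

Neither bound can be improved, even by biased estimators.

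**Theorem 1.2** (From Lemmas 4.6 and 4.7). *For $k\ge2$ and every large $N$, there are a kernel of order $k$ over at most $N$ elements and an $\varepsilon$ for which every correct algorithm has expected sample complexity $\Omega(\rho_k(N)\cdot\mathrm{OPT}(\mu))$ on some $\mu$.*

**Theorem 1.3** (From Lemma 4.6). *For $k\ge2$ and every large $n$, there are a kernel of order $k$ over a finite domain and an $\varepsilon$ for which every correct algorithm has expected sample complexity $\Omega(n^{2k/(k+1)})$ on some $\mu$ with $\mathrm{OPT}(\mu)\le n$.*

Thus every quadratic functional can be estimated within a factor $O(\log^{1/4}N)$ of the per-instance optimum, although the constant factor of [Ada26] does not hold for all of them. From degree three on, the loss can be polynomial in $N$. The lower bounds concern the worst kernel of each degree, and particular kernels can do better.

## 2 Preliminaries

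The domain $\Omega$ is finite or countable. For a random variable $Z$ we write $\mathrm{rms}(Z)=(\mathbb EZ^2)^{1/2}$. We count samples only, and not computation.

**Kernels.** A *kernel of order $j$* is a bounded function $g:\Omega^j\to\mathbb R$. We extend it multilinearly to $\ell_1(\Omega)$ by $g(u_1,\dots,u_j)=\sum_x g(x)\prod_i u_i(x_i)$, and identify an element $x$ with its point mass $\delta_x$. The given kernel $h$ has order $k$ and, without loss of generality, is symmetric. So $\theta(\nu)=h(\nu,\dots,\nu)$.

**Estimators.** The *tolerance* is $\Delta(\nu)=\varepsilon$ for additive error and $\Delta(\nu)=\varepsilon\theta(\nu)$ for relative error. An algorithm is *correct* if, on every $\nu$:

- it returns a value outside $\theta(\nu)\pm\Delta(\nu)$ with probability at most $1/3$, and
- it halts almost surely, provided that $\Delta(\nu)>0$.

Its *cost* on $\nu$ is its expected number of samples. We define $\mathrm{OPT}(\mu)$ as one plus the infimum of the cost on $\mu$ over all correct algorithms. When the input $\mu$ is fixed, we write $\Delta=\Delta(\mu)$.

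**Hoeffding's decomposition.** A kernel is *degenerate* if it vanishes whenever one of its arguments is $\mu$. The symmetric kernels
$$h_j(x_1,\dots,x_j)=h(\delta_{x_1}-\mu,\dots,\delta_{x_j}-\mu,\mu,\dots,\mu),\qquad 1\le j\le k,$$
are degenerate. If each $u_i$ has total mass one, then multilinearity gives
$$h(u_1,\dots,u_k)-\theta(\mu)=\sum_{\emptyset\ne S\subseteq[k]}h_{|S|}\big((u_i)_{i\in S}\big).\tag{1}$$
For a kernel $g$ of order $j$, $\sigma(g)$ denotes its norm in $L_2(\mu^j)$. A *centered seminorm* is a continuous seminorm $\Psi$ on $\ell_1(\Omega)$ with $\Psi(\mu)=0$.

**Batches.** An *$m$-batch* $\hat\mu$ is the empirical distribution of $m$ samples from $\mu$. Different batches are independent.

**Tests.** A real function $F$ of $j$ distributions is *$q$-testable* if some randomized test, drawing $q$ samples from each of $\nu_1,\dots,\nu_j$, satisfies:

- it accepts $(\mu,\dots,\mu)$ with probability at least $2/3$, and
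- it accepts with probability at most $1/3$ whenever $|F(\nu_1,\dots,\nu_j)|>1$.

The test may depend on $\mu$ and $F$. Any constant gap between the two probabilities can be amplified to error $\eta$ by $O(\log(1/\eta))$ repetitions.

**Divergences.** We use total variation $d_{\rm TV}$, the divergences $\mathrm{KL}$ and $\chi^2$, and mutual information $I$, all with natural logarithms. We also use $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. Recall that $d_{\rm TV}^2\le H^2\le\mathrm{KL}\le\chi^2$.

## 3 Non-technical overview

Section 4 states the main lemmas, and the later sections prove them. Technical lemmas are proved at the ends of their sections.

**Upper bound.** A small empirical variance does not justify stopping after $m$ samples, because an unseen element of mass $1/m$ might change $\theta$ substantially. Our algorithm therefore lets an adversary move mass $1/m$ within each batch. It stops once even this cannot push two independent estimates far apart. The resulting discrepancy has bounded relative variance for every kernel, so the stopping rule needs no advice.

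The main work is to compare this rule with $\mathrm{OPT}(\mu)$. A fast tailored algorithm gives a test that accepts $\mu$, and $\theta$ is almost constant on the distributions that the test accepts. We use this in two ways.

First, we maximize a bilinear form plus a multiple of the acceptance probability. The second-order condition at the maximum bounds the variance of the form. This replaces the explicit perturbations of [Ada26].

Second, the adversary has at most $N$ choices per element, so its choice carries only $O(\log N)$ bits about a batch. Averaging the batch conditionally on that choice preserves the adversary's gain. It also yields a random distribution that is very hard to distinguish from $\mu$. This is the source of $\rho_2$.

**Lower bound.** In the first construction, the input is uniform on the graph of a polynomial over a finite field. An algorithm that knows this graph can quickly verify that every graph of higher degree has little mass. An algorithm that does not know it cannot rule out that all its samples come from such a graph.

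In the second construction, $\theta$ is given by a random tensor. Its small operator norm makes an input easy to verify, while its value is hard to discover.

## 4 Technical overview

### 4.1 Top-level algorithm

For a kernel $g$ of order $r+l$ and $m$-batches $\hat\mu_1,\dots,\hat\mu_l$, define
$$A^m_{r,l}(g)=\mathrm{rms}\Big(\sup_{x\in\Omega^r}|g(x_1,\dots,x_r,\hat\mu_1,\dots,\hat\mu_l)|\Big).$$
If $g$ is degenerate, then orthogonality gives $A^m_{0,l}(g)=\sigma(g)\,m^{-l/2}$. The cost of our algorithm is governed by
$$\omega(m)=\sum_{1\le r+l\le k}m^{-r}A^m_{r,l}(h_{r+l}).$$
The terms with $r=0$ form the second-moment bound. The others measure the effect of unseen elements.

**Lemma 4.1.** *Procedure Estimate-Polynomial (Algorithm 1) is correct. If $\Delta>0$, then its output on $\mu$ is unbiased, and its cost is $O(m)$ for every power of two $m$ with $\omega(m)=O(\Delta)$.*

### 4.2 Testable seminorms

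**Lemma 4.2.** *Let $\Psi$ be a $q$-testable centered seminorm. Then $\Psi(\delta_x)\le4q$ for all $x\in\Omega$. Moreover, for an $m$-batch $\hat\mu$, the quantity $z=\mathrm{rms}(\Psi(\hat\mu))$ satisfies:*

- *(a) $z=O(1+q/\sqrt m)$.*
- *(b) If $|\Omega|\le N$, then $z=O(1+q/m+(q\sqrt N/m)^{2/3})$.*
- *(c) If $\Omega$ is finite, $\Psi=\max_{i\le N}|f_i|$ for linear functionals $f_i$, and $m\ge\rho_2(N)\,q$, then $z=O(\rho_2(N))$.*

Part (a) is the familiar birthday argument; compare its use for testable learning in [GKK23]. For upper bounds on identity testing against a class of functions in terms of Rademacher complexity, see [BDF26].

### 4.3 Testable kernels

**Lemma 4.3.** *If $\Delta>0$, there are $C=O(1)$ and $q=O(\mathrm{OPT}(\mu))$ such that $h_j/(C\Delta)$ is $q$-testable for every $1\le j\le k$.*

**Lemma 4.4.** *Let $g$ be a degenerate $q$-testable kernel of order $j=r+l\le k$.*

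- *(a) $A^m_{r,l}(g)=O(q^r(1+q/\sqrt m)^l)$.*
- *(b) If $j=1$, then $\sigma(g)=O(\sqrt q)$. If $j\ge2$, then $\sigma(g)=O(qM^{(j-2)/2})$ for $M=q^2$, and also for $M=\lceil q\sqrt N\rceil$ when $|\Omega|\le N$.*
- *(c) If $|\Omega|\le N$, $j=2$ and $m\ge C'\rho_2(N)\,q$ for a large constant $C'$, then $A^m_{1,1}(g)=O(\rho_2(N)\,q)$.*
- *(d) If $|\Omega|\le N$ and $r,l\ge1$, then with $\lambda=(q\ln N)/m$,*
$$A^m_{r,l}(g)=O\Big(q^r\big(\sqrt\lambda+\lambda\big)\big(1+q/m+(q\sqrt N/m)^{2/3}\big)^{l-1}\Big).$$

Substituting these estimates into $\omega$ gives the upper bound.

**Lemma 4.5.** *If $\Delta>0$, then Estimate-Polynomial has cost $O(\mathrm{OPT}(\mu)^{2k/(k+1)})$ on $\mu$. If also $|\Omega|\le N$, then its cost is $O(\rho_k(N)\,\mathrm{OPT}(\mu))$.*

### 4.4 The lower bounds

Say that a kernel and an accuracy $\varepsilon$ have an *$(n,m)$-gap* if there is a family of distributions such that:

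- every member has $\mathrm{OPT}=O(n)$ for additive error $\varepsilon$, and
- every algorithm that is correct for additive error $2\varepsilon$ has cost $\Omega(m)$ on some member.

**Lemma 4.6.** *For $k\ge2$ and every large $m$, some kernel of order $k$ over $e^{O(m\ln m)}$ elements has an $(m^{(k+1)/(2k)},m)$-gap.*

**Lemma 4.7.** *For $k\ge3$ and every large $d$, some kernel of order $k$ over $2kd$ elements has a $(\sqrt d,d^{1-1/k})$-gap.*

Lemma 4.6 implies Theorem 1.3. With $k=2$ and $m=\Theta(\ln N/\ln\ln N)$, it gives the ratio $m^{1/4}$ required by Theorem 1.2. Lemma 4.7 with $d=\lfloor N/2k\rfloor$ gives the remaining cases.

The theorems follow for relative error too. Let $B=\max\{\|h\|_\infty,\varepsilon\}$ and replace $h$ by $h+3B$. Then relative error $\varepsilon/(2B)$ means a tolerance between $\varepsilon$ and $2\varepsilon$ on every input.

## 5 Elementary tools for the upper bound

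We use two published inequalities.

**Lemma 5.1** (Hoffmann-Jørgensen; see [LT91, Theorem 6.20]). *There is an absolute constant $K\ge1$ such that every centered seminorm $\Psi$ and $m$-batch $\hat\mu$ satisfy*
$$\mathrm{rms}(\Psi(\hat\mu))\le K\Big(\mathbb E\Psi(\hat\mu)+\frac1m\sup_x\Psi(\delta_x)\Big).$$

**Lemma 5.2** (Hellinger chain rule [Jay09, FHQR24]). *Let $P$ be the law of a sequence $(Y_1,\dots,Y_q)$ over a finite set, and let $P_t$ be the conditional law of $Y_{t+1}$ given $Y_{\le t}$. Then, with an absolute hidden constant,*
$$H^2(P,\mu^q)=O\Big(\sum_{t=0}^{q-1}\mathbb E_P\,H^2(P_t,\mu)\Big).$$

The next lemma lets us treat the arguments of a kernel one at a time. A kernel of order zero is a number, and it is testable exactly when its absolute value is at most one.

**Lemma 5.3** (Peeling). *Let $\mathcal N\le\|\cdot\|_\infty$ be a seminorm on kernels of order $j-1$. Suppose that, for every $q$, all degenerate $q$-testable kernels $g'$ of that order have $\mathcal N(g')\le a(q)$, where $a(q)>0$. If $g$ is a degenerate $q$-testable kernel of order $j$, then for some $q'=O(q)$,*
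$$\Psi(u)=\mathcal N(g(\cdot,u))/a(q')$$
*is an $O(q)$-testable centered seminorm. The same holds with $u$ in any other position.*

*Proof.* Boundedness and degeneracy of $g$ make $\Psi$ a centered seminorm. Amplify the test for $g$ to error $0.1$, using $q'$ samples per source. Let $\phi(\nu)$ be its acceptance probability on $(\mu,\dots,\mu,\nu)$. Then $\phi(\mu)\ge0.9$.

If $\phi(\nu)\ge2/3$, then the same test, with the samples from $\nu$ generated internally, shows that $g(\cdot,\nu)$ is $q'$-testable. Hence $\Psi(\nu)\le1$. So $\Psi(\nu)>1$ implies $\phi(\nu)<2/3$, and it remains to amplify this gap. ∎

In all our applications $a(O(q))=O(a(q))$.

## 6 Top-level algorithm

Given $2k$ $m$-batches, let $U_m=h(\hat\mu_1,\dots,\hat\mu_k)$ and
$$W_m=\sup_{x,y\in\Omega^k}\Big|h\Big(\hat\mu_1+\frac{\delta_{x_1}-\delta_{y_1}}m,\dots,\hat\mu_k+\frac{\delta_{x_k}-\delta_{y_k}}m\Big)-h(\hat\mu'_1,\dots,\hat\mu'_k)\Big|.$$
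Both are functions of the samples, and $\mathbb EU_m=\theta(\mu)$.

**Lemma 6.1** (Technical lemma). *There are constants $c_0,C_0>0$ such that, for every $m$:*

- *(a) $\sqrt2\,\omega(2m)\le\omega(m)\le2^k\omega(2m)$.*
- *(b) $\mathrm{rms}(W_m)$ and $\mathrm{rms}(U_m-\theta(\mu))$ are at most $C_0\,\omega(m)$.*
- *(c) $\mathbb EW_m\ge c_0\,\omega(m)$.*

Set $\beta=c_0/(800C_0)$, $p=1/(20(4k+5))$ and $R=\lceil4C_0^2/(c_0^2p)\rceil$.

> **Algorithm 1: Estimate-Polynomial$(h,\varepsilon;\mu)$**
>
> For $i=0,1,2,\dots$, with fresh samples in every step:
> 1. For $0\le s\le i$, let $\overline W_{i,s}$ be the average of $R$ copies of $W_{2^{i-s}}$.
> 2. Let $V_i=\sum_{s=0}^i2^{-(k+1)s}\,\overline W_{i,s}$.
> 3. Let $D_i=\varepsilon$ for additive error, or $D_i=\varepsilon U_{2^i}$ for relative error.
> 4. If $V_i\le\beta D_i$, return a new copy of $U_{2^i}$.

Rechecking the smaller scales makes the probabilities of stopping too early summable over the rounds.

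*Proof of Lemma 4.1.* If $\Delta=0$, then $h\ge0$ and $\theta(\mu)=0$, so any output is almost surely $0$, which is right.

Assume $\Delta>0$, and let $i^*$ be the least $i\ge0$ with $C_0\,\omega(2^i)\le\Delta/4$. Given that the algorithm stops in a round $i\ge i^*$, Chebyshev's inequality bounds its error probability by $1/16$.

*Early rounds.* Consider round $i=i^*-1-d$, where $d\ge0$. Since $D_i\ge0$ and $\mathbb ED_i=\Delta$, we have $D_i\le100\cdot2^{d/4}\Delta$ except with probability $2^{-d/4}/100$. These probabilities sum to less than $0.07$.

By Lemma 6.1(a), $\omega(2^{i-s})>2^{d/2}\Delta/(4C_0)$ for all $0\le s\le i$. Suppose that the bound on $D_i$ holds and the algorithm stops in round $i$. Then every $s\le\min\{i,d/(4k+4)\}$ satisfies
$$\overline W_{i,s}\le2^{(k+1)s}\beta D_i\le100\beta\,2^{d/2}\Delta\le\tfrac12c_0\,\omega(2^{i-s}).$$
The events $\overline W_{i,s}\le\frac12c_0\,\omega(2^{i-s})$ are independent. By Lemma 6.1(b,c) and Chebyshev's inequality, each has probability at most $p$. Summing over the early rounds gives at most
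$$\sum_{i\ge0}p^{1+i}+\sum_{d\ge0}p^{1+\lfloor d/(4k+4)\rfloor}=\frac{(4k+5)p}{1-p}\le0.1.$$
The total error probability is below $1/16+0.07+0.1<1/3$.

*Cost.* For $i\ge i^*$, Lemma 6.1 gives $\mathbb EV_i\le2C_0\,\omega(2^i)\le2^{-(i-i^*)/2}\Delta/2$. Chebyshev's inequality gives $\Pr[D_i<\Delta/2]\le1/16$. By Markov's inequality, every round after $i^*+O(1)$ therefore stops with probability at least $3/4$.

Round $i$ draws $O(2^i)$ samples, so the cost is $O(2^{i^*})$. If $\omega(m)=O(\Delta)$, then $2^{i^*}=O(m)$ by Lemma 6.1(a). Finally, the output is bounded and has mean $\theta(\mu)$ conditionally on the stopping round, so it is unbiased. ∎

**The collision norm.** For $h(x,y)=\mathbf 1[x=y]$ we have $h_1(x)=\mu(x)-\|\mu\|_2^2$. Hence $\sigma(h_1)=\sqrt{t_\mu}\,\|\mu\|_2^2$. Both $\sigma(h_2)$ and $\|h_1\|_\infty$ are at most $\|\mu\|_2$, and $\|h_2\|_\infty\le2$.

Also $|h_2(x,\hat\mu)|\le2\|\hat\mu-\mu\|_\infty$. If the batch has $S$ colliding pairs, then $m\|\hat\mu\|_\infty\le1+\sqrt{2S}$. So $A^m_{1,1}(h_2)=O(\|\mu\|_2+1/m)$, and
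$$\omega(m)=O\big(\|\mu\|_2^2\sqrt{t_\mu/m}+\|\mu\|_2/m+1/m^2\big).$$
With $\Delta=\varepsilon\|\mu\|_2^2$, Lemma 4.1 recovers the bound $O(1/(\varepsilon\|\mu\|_2)+t_\mu/\varepsilon^2)$ of [Ada26].

### 6.1 Deferred proofs of technical lemmas

*Proof of Lemma 6.1.* Abbreviate $A^m_{r,l}=A^m_{r,l}(h_{r+l})$.

(a) A $2m$-batch is the average of two $m$-batches, so the triangle inequality gives $A^{2m}_{r,l}\le A^m_{r,l}$. Averaging out the second half of each batch gives $A^m_{r,l}\le2^lA^{2m}_{r,l}$, by Jensen's inequality and degeneracy. Thus doubling $m$ divides each term of $\omega$ with $r\ge1$ by a factor between $2$ and $2^k$. It divides each term with $r=0$ by exactly $2^{l/2}$.

(b) Apply (1) and expand multilinearly. Both $W_m$ and $|U_m-\theta(\mu)|$ are bounded by sums of $O(1)$ variables of the form $m^{-r}\sup_x|h_{r+l}(x,\hat\mu_1,\dots,\hat\mu_l)|$.

(c) Fix $r,l$, and let $G=\sup_{x\in\Omega^r}|h_{r+l}(x,\hat\mu_{r+1},\dots,\hat\mu_{r+l})|$. For $S\subseteq[r+l]$, define $v^S=(v_1,\dots,v_k)$ by
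$$v_i=\begin{cases}\mu+(\delta_{x_i}-\mu)/m& i\in S,\ i\le r,\\ \hat\mu_i& i\in S,\ i>r,\\ \mu& i\notin S.\end{cases}$$
Take the difference inside the definition of $W_m$. Average it over $y_i\sim\mu$ for $i\in S\cap[r]$, set $x_i=y_i$ for the other $i$, and average over the batches that do not occur in $v^S$. The result is $h(v^S)-\theta(\mu)$. Hence $\mathbb E\sup_x|h(v^S)-\theta(\mu)|\le\mathbb EW_m$. Since
$$\sum_{S\subseteq[r+l]}(-1)^{r+l-|S|}\big(h(v^S)-\theta(\mu)\big)=m^{-r}h_{r+l}(x,\hat\mu_{r+1},\dots,\hat\mu_{r+l}),$$
we obtain $m^{-r}\,\mathbb EG\le2^k\,\mathbb EW_m$.

To pass from $\mathbb EG$ to $\mathrm{rms}(G)$ we iterate Lemma 5.1, as is done for U-statistics in [GLZ00]. Let $G_s$ be the expectation of $G$ over its first $s$ batches. With the later batches fixed, $G_s$ is a centered seminorm of batch $s+1$. Lemma 5.1, Minkowski's and Jensen's inequalities, and the symmetry of $h_{r+l}$ give
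$$\mathrm{rms}(G_s)\le K\,\mathrm{rms}(G_{s+1})+\frac KmA^m_{r+1,l-1}.$$
Therefore $m^{-r}A^m_{r,l}=O(\mathbb EW_m+m^{-r-1}A^m_{r+1,l-1})$ for $l\ge1$. For $l=0$, $G$ is deterministic. Induction on $l$ shows that every term of $\omega(m)$ is $O(\mathbb EW_m)$. ∎

## 7 Testable seminorms

Let $X=(X_1,\dots,X_m)\sim\mu^m$ have empirical distribution $\hat\mu$. For a function $J=J(X)$ and $0<\gamma\le1$, define the random distribution
$$\nu=(1-\gamma)\mu+\gamma\,\mathbb E[\hat\mu\mid J].\tag{2}$$
Let $P_q$ be the law of $q$ samples from $\nu$, averaged over $X$.

**Lemma 7.1** (Technical lemma).

- *(a) If $J=X$, then $d_{\rm TV}(P_q,\mu^q)\le q^2\gamma^2/m$.*
- *(b) If $|\Omega|\le N$, then $H^2(P_q,\mu^q)=O(\gamma^3q^2N/m^2)$.*
- *(c) If $\Omega$ is finite and $J$ takes at most $e^L$ values, then*
$$H^2(P_q,\mu^q)=O\Big(\frac{\gamma^2q^2L}{m^2\ln(1+1/\gamma)}\Big).$$

*Proof of Lemma 4.2.* Mixing $\delta_x$ into $\mu$ with weight $1/(4q)$ changes the law of $q$ samples by at most $1/4$ in total variation. The mixture is therefore accepted with probability greater than $1/3$, which forces $\Psi(\delta_x)\le4q$.

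Let $Z=\Psi(\hat\mu)$. For (a) and (b), take $J=X$. For (c), let $J$ record an index $i$ and a sign for which $\pm f_i(\hat\mu)=Z$. In each case the distribution (2) satisfies
$$\Psi(\nu)\ge\gamma\,\mathbb E[Z\mid J].$$

Suppose that $z>8Kq/m$. Lemma 5.1 then gives $\mathbb EZ\ge z/(2K)$. By the Paley–Zygmund inequality, $\mathbb E[Z\mid J]\ge z/(4K)$ with probability at least $p_0=1/(16K^2)$.

Amplify the test to error $p_0/4$, using $q'=O(q)$ samples. If also $z>4K/\gamma$, this test rejects $P_{q'}$ with probability at least $3p_0/4$, and rejects $\mu^{q'}$ with probability at most $p_0/4$. We conclude that
$$d_{\rm TV}(P_{q'},\mu^{q'})<p_0/2\quad\Longrightarrow\quad z=O(q/m+1/\gamma).$$

By Lemma 7.1, the premise holds for the following choices, where $c$ is a small constant.

- For (a), take $\gamma=c\min\{1,\sqrt m/q\}$.
- For (b), take $\gamma=c\min\{1,(m/(q\sqrt N))^{2/3}\}$.
- For (c), take $\gamma=c/\rho$ with $\rho=\rho_2(N)$. Here $H^2=O\big(c^2\ln(2N)/(\rho^4\ln(1+\rho))\big)=O(c^2)$.

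These give the three bounds. ∎

### 7.1 Deferred proofs of technical lemmas

*Proof of Lemma 7.1.* For (a), each sample from $\nu$ copies a uniformly chosen $X_i$ with probability $\gamma$, and is otherwise a fresh sample from $\mu$. Conditioned on no index being chosen twice, the samples have law $\mu^q$. A repetition has probability at most $\binom q2\gamma^2/m$.

For (b) and (c) we need two inequalities. First, for every random variable $V$, convexity of $\mathrm{KL}$ and independence of the $X_i$ give
$$\mathbb E\,\mathrm{KL}\big(\mathbb E[\hat\mu\mid V]\,\big\|\,\mu\big)\le\frac1m\sum_iI(X_i;V)\le\frac{I(X;V)}m.\tag{3}$$
Second, for every distribution $\pi=(1+a)\mu$,
$$H^2\big((1-\gamma)\mu+\gamma\pi,\ \mu\big)\le\frac{2\gamma}{\ln(1+1/\gamma)}\,\mathrm{KL}(\pi\|\mu).\tag{4}$$
To prove (4), write $\mathrm{KL}(\pi\|\mu)=\mathbb E_\mu\psi(a)$, where $\psi(a)=(1+a)\ln(1+a)-a$. We have $\psi(a)\ge\frac12|a|\ln(1+|a|)$. For $a\ge0$ this follows from $\ln(1+a)\ge2a/(2+a)$, and for $a<0$ from $\psi(a)\ge a^2/2$. By concavity and monotonicity of the logarithm,
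$$(\sqrt{1+\gamma a}-1)^2\le\gamma|a|\min\{\gamma|a|,1\}\le\gamma|a|\,\frac{\ln(1+|a|)}{\ln(1+1/\gamma)}.$$
Taking expectations under $\mu$ proves (4).

Now let $Y_1,\dots,Y_q$ be the samples from $\nu$, and put $\kappa=\mathbb E\,\mathrm{KL}(\nu\|\mu)$. Since $\mathbb E\nu=\mu$, we have $I(X;Y_1)=\kappa$. The $Y_i$ are independent given $X$, so $I(X;Y_{\le t})\le t\kappa$.

The $Y_i$ depend on $X$ only through $J$. Hence the law of $Y_{t+1}$ given $Y_{\le t}$ is
$$(1-\gamma)\mu+\gamma\,\mathbb E[\hat\mu\mid Y_{\le t}].$$
Apply Lemma 5.2, then (4), then (3) with $V=Y_{\le t}$. This gives
$$H^2(P_q,\mu^q)=O\Big(\frac{\gamma}{\ln(1+1/\gamma)}\cdot\frac{q^2\kappa}m\Big).$$
For (b), use $\kappa\le\mathbb E\chi^2(\nu\|\mu)\le\gamma^2\,\mathbb E\chi^2(\hat\mu\|\mu)\le\gamma^2N/m$. For (c), convexity and (3) with $V=J$ give $\kappa\le\gamma L/m$. ∎

## 8 Testable kernels

*Proof of Lemma 4.3.* Take a correct algorithm with cost at most $\mathrm{OPT}(\mu)$ on $\mu$. Accept if it returns a value in $\theta(\mu)\pm\Delta$ within $\lceil12\,\mathrm{OPT}(\mu)\rceil$ samples. This accepts $\mu$ with probability at least $7/12$. If $|\theta(\nu)-\theta(\mu)|>4\Delta$, then the permitted intervals for $\mu$ and $\nu$ are disjoint under either type of error. Such a $\nu$ is accepted with probability at most $1/3$.

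Given $\nu_1,\dots,\nu_j$, consider the mixtures $\nu_t=\mu+\sum_it_i(\nu_i-\mu)$ for $t\in\{0,1/k^2,\dots,k/k^2\}^j$. We can sample from each of them. Run an amplified copy of the test on every mixture, and accept if all copies accept.

The polynomial $t\mapsto\theta(\nu_t)-\theta(\mu)$ has degree at most $k$. Its coefficient of $t_1\cdots t_j$ is $\frac{k!}{(k-j)!}h_j(\nu_1,\dots,\nu_j)$. By interpolation, this coefficient is a fixed linear combination of the values on the grid. So if $|h_j(\nu_1,\dots,\nu_j)|>C\Delta$ for a large constant $C$, then some mixture has $|\theta(\nu_t)-\theta(\mu)|>4\Delta$, and the test rejects with probability at least $2/3$. ∎

**Lemma 8.1.** *A degenerate $q$-testable kernel $g$ of order $1\le j\le k$ has $\|g\|_\infty=O(q^j)$. Fixing any $j-1$ of its arguments to elements of $\Omega$ leaves a function whose $L_2(\mu)$-norm is $O(q^{j-1/2})$.*

*Proof.* Let $j=1$. Lemma 4.2 gives $\|g\|_\infty\le4q$. Suppose that $\sigma(g)^2\ge64q$. Then $\nu=(1+2g/\sigma(g)^2)\mu$ is a distribution with $g(\nu)=2$, and $\mathrm{KL}(\nu^q\|\mu^q)\le4q/\sigma(g)^2\le1/16$. The total variation distance is thus at most $1/4$, which contradicts testability. So $\sigma(g)\le8\sqrt q$.

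Both bounds extend by induction. By Lemma 5.3 and the bound on $\Psi(\delta_x)$ in Lemma 4.2, taking the supremum over one more argument costs a factor $O(q)$. ∎

**Lemma 8.2** (Technical lemma). *A degenerate $q$-testable kernel $g$ of order two has $\sigma(g)=O(q)$.*

*Proof of Lemma 4.4.* (a) For $l=0$ this is Lemma 8.1. For $l\ge1$, note that
$$A^m_{r,l}(g)=\mathrm{rms}\big(A^m_{r,l-1}(g(\cdot,\hat\mu))\big).$$
Apply Lemma 5.3 with $\mathcal N=A^m_{r,l-1}$, followed by Lemma 4.2(a).

(b) The cases $j=1,2$ are Lemmas 8.1 and 8.2. For $j\ge3$ and an $M$-batch $\hat\mu$, degeneracy gives $\mathrm{rms}(\sigma(g(\cdot,\hat\mu)))=\sigma(g)/\sqrt M$. Apply Lemma 5.3 with $\mathcal N=\sigma$. For the two choices of $M$, parts (a) and (b) of Lemma 4.2 respectively give $z=O(1)$. Each additional argument therefore costs a factor $O(\sqrt M)$.

(c) By Lemmas 5.3 and 8.1, $u\mapsto\max_x|g(x,u)|$, divided by a suitable $O(q)$, is an $O(q)$-testable centered seminorm. Apply Lemma 4.2(c).

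(d) Let $l=1$. By Lemma 8.1, for each $x\in\Omega^r$, the variable $g(x,\hat\mu)$ averages $m$ independent centered terms of magnitude $O(q^{r+1})$ and standard deviation $O(q^{r+1/2})$. Bernstein's inequality, a union bound over $x$, and integration of the tail give $A^m_{r,1}(g)=O(q^r(\sqrt\lambda+\lambda))$. For larger $l$, induct as in (a), using Lemma 4.2(b). ∎

*Proof of Lemma 4.5.* Take $q$ from Lemma 4.3, and let $T_{r,l}=m^{-r}A^m_{r,l}(h_{r+l})/\Delta$. By Lemma 4.1, it suffices to find a power of two $m$ of the claimed order for which every $T_{r,l}$ is $O(1)$. We always take $m\ge q$. By Lemma 4.4(a,b), this already handles $T_{r,0}$, $T_{0,1}$ and $T_{0,2}$, and hence the case $k=1$.

*Any domain.* Take $m=\Theta(q^{2k/(k+1)})$, so that $m=O(q^2)$. For $r\ge1$, Lemma 4.4(a) gives
$$T_{r,l}=O\Big(\frac qm\Big(\frac q{\sqrt m}\Big)^{k-1}\Big)=O\Big(\frac{q^k}{m^{(k+1)/2}}\Big)=O(1).$$
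For $l\ge2$, Lemma 4.4(b) gives the smaller bound $T_{0,l}=O((q/m)(q/\sqrt m)^{l-2})$.

*Finite domain, $k=2$.* Only $T_{1,1}$ remains. By Lemma 4.4(c), it is $O(1)$ for some $m=\Theta(\rho_2(N)\,q)$.

*Finite domain, $k\ge3$.* Take $m=\Theta(\rho q)$ with $\rho=\rho_k(N)$. Then $q\sqrt N/m=\Theta(N^{1/k})$ and $N^{(k-2)/k}=\rho^2$. For $l\ge2$, Lemma 4.4(b) gives
$$T_{0,l}=O\big(\rho^{-1}N^{(k-2)/(2k)}\big)=O(1).$$
For $r,l\ge1$ we have $l-1\le k-2$, and Lemma 4.4(d) gives
$$T_{r,l}=O\big(\rho^{-1}\sqrt{(\ln N)/\rho}\cdot\rho^{4/3}\big)=O\big(\rho^{-1/6}\sqrt{\ln N}\big)=O(1).\qquad∎$$

### 8.1 Deferred proofs of technical lemmas

*Proof of Lemma 8.2.* Write $\sigma=\sigma(g)$. Let $Y_1,\dots,Y_q$ and $Y'_1,\dots,Y'_q$ be the samples of the test, and put $S=q^{-2}\sum_{i,j}g(Y_i,Y'_j)^2$. On input $(\mu,\mu)$ we have $\mathbb ES=\sigma^2$, and Lemma 8.1 gives
$$\mathrm{Var}\,S\le\frac{\mathbb E_x(\mathbb E_yg^2)^2+\mathbb E_y(\mathbb E_xg^2)^2}q+\frac{\mathbb Eg^4}{q^2}=O(q^2\sigma^2).$$
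So either $\sigma=O(q)$ and we are done, or $\Pr[S<\sigma^2/2]\le0.05$. Assume the latter.

*Choosing a maximizer.* Let $\chi$ indicate that the test accepts and $S\ge\sigma^2/2$. Let $\phi(\nu_1,\nu_2)$ be its expectation on input $(\nu_1,\nu_2)$. Then $\phi(\mu,\mu)>0.61$. Conditioning $\mu$ on a large finite set $\Omega_0$ gives a distribution $\mu_0$ with $\phi(\mu_0,\mu_0)\ge0.6$.

Let $\mathcal R$ be the compact set of pairs of distributions on $\Omega_0$ with $\phi\ge0.4$. Testability gives $|g|\le1$ on $\mathcal R$. Choose $(\nu_1,\nu_2)\in\mathcal R$ maximizing $g+20\phi$. The maximum is at least $11$, so $\phi(\nu_1,\nu_2)\ge0.5$. This pair is therefore a local maximum among all pairs of distributions on $\Omega_0$. Moreover,
$$\|g\|^2_{L_2(\nu_1\times\nu_2)}=\mathbb E_{\nu_1,\nu_2}S\ge\phi(\nu_1,\nu_2)\,\sigma^2/2\ge\sigma^2/4.\tag{5}$$

*Recentering.* Mixing any $\delta_x$, $x\in\Omega_0$, into $\nu_1$ with weight $1/(10q)$ keeps the pair in $\mathcal R$. Hence $|g(\delta_x-\nu_1,\nu_2)|\le20q$, and likewise in the other argument. So the kernel $\tilde g(x,y)=g(\delta_x-\nu_1,\delta_y-\nu_2)$ satisfies $|g-\tilde g|\le40q+1$ on $\Omega_0^2$.

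*The second-order condition.* Take a singular value decomposition $\tilde g(x,y)=\sum_is_ia_i(x)b_i(y)$ in $L_2(\nu_1\times\nu_2)$. Here $s_i>0$, and the families $(a_i)$ and $(b_i)$ are orthonormal with mean zero.

For small $|t|$, consider the pair $((1+ta_i)\nu_1,(1+tb_i)\nu_2)$. The coefficient of $t^2$ in $g$ is $s_i$. The coefficient of $t^2$ in $\phi$ is $\mathbb E_{\nu_1,\nu_2}[\chi e_i]$, where $e_i$ is the second elementary symmetric polynomial in
$$a_i(Y_1),\dots,a_i(Y_q),\ b_i(Y'_1),\dots,b_i(Y'_q).$$
Local maximality gives $0<s_i\le-20\,\mathbb E[\chi e_i]$. The $e_i$ are orthogonal, and $\mathbb Ee_i^2=\binom{2q}2$. By Bessel's inequality,
$$\|\tilde g\|^2_{L_2(\nu_1\times\nu_2)}=\sum_is_i^2\le400\binom{2q}2\le800q^2.$$
Together with (5), this gives $\sigma/2\le29q+40q+1$. ∎

## 9 Tools for the lower bound

From here on the error is additive.

**Lemma 9.1.** *If $\nu\mapsto(\theta(\nu)-\theta(\mu))/\varepsilon$ is $q$-testable, then $\mathrm{OPT}(\mu)=O(q)$.*

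*Proof.* For $t=1,\dots,t_0$, run the test amplified to error $2^{-t}/6$, and return $\theta(\mu)$ at the first acceptance. If all runs reject, return $U_M$, where $M$ is large enough for error probability $1/6$ on every input. Such an $M$ exists because $h$ is bounded. This algorithm is correct, and its cost on $\mu$ is $O(q)+2^{-t_0}kM$. Take $t_0$ large. ∎

**Lemma 9.2.** *Let $\mathcal D_0,\mathcal D_1$ be distributions over inputs. Suppose that, for some $a$, we have $\theta\le a$ with probability at least $0.99$ under $\mathcal D_0$, and $\theta>a+4\varepsilon$ with probability at least $0.99$ under $\mathcal D_1$. Suppose also that the two induced laws of $m$ samples are within total variation distance $0.1$. Then every algorithm that is correct for error $2\varepsilon$ has cost greater than $m/12$ on some input in the support of $\mathcal D_0$.*

*Proof.* Suppose not, and consider the event that the algorithm returns a value at most $a+2\varepsilon$ within $m$ samples. Its probability is at least $2/3-1/12-0.01$ under $\mathcal D_0$, and at most $1/3+0.01$ under $\mathcal D_1$. The difference exceeds $0.1$. ∎

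We also use the standard moments of the number $S$ of colliding pairs among $n\ge2$ samples from $\nu$ [BC17]. They are $\mathbb ES=\binom n2\|\nu\|_2^2$ and $\mathrm{Var}\,S\le\mathbb ES+n^3\|\nu\|_3^3$. Since $\|\nu\|_3\le\|\nu\|_2$,
$$\frac{\mathrm{Var}\,S}{(\mathbb ES)^2}=O\Big(\frac1{n\|\nu\|_2}\Big)\qquad\text{whenever }n\|\nu\|_2\ge1.\tag{6}$$

## 10 An $\Omega(\mathrm{OPT}^{2k/(k+1)})$ lower bound

The construction uses two standard properties of Reed–Solomon codes: limited independence and large distance.

*Proof of Lemma 4.6.* Choose a prime $p\in[m^3,2m^3]$. For a polynomial $f$ over $\mathbb F_p$, let $\Gamma_f\subseteq\mathbb F_p^2$ be its graph, and let $\mu_f$ be uniform on $\Gamma_f$. Let $\mathcal F$ be the set of monic polynomials of degree $m$. Define
$$\Omega=\mathbb F_p^2\sqcup\mathcal F,\qquad\theta(\nu)=\sum_{f\in\mathcal F}\nu(f)\,\nu(\Gamma_f)^{k-1},\qquad\varepsilon=\frac1{100m}.$$
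Then $|\Omega|=p^2+p^m=e^{O(m\ln m)}$. The family consists of the distributions $\mu_e$ with $\deg e<m$. All of them have $\theta(\mu_e)=0$.

*Each member is easy.* Draw $n=\lceil Cm^{(k+1)/(2k)}\rceil$ samples, and accept if they are distinct and all lie in $\Gamma_e$. This rejects $\mu_e$ with probability at most $n^2/p=o(1)$.

Suppose that $\nu$ is accepted with probability greater than $1/3$. Then $\nu(\Omega\setminus\Gamma_e)\le2/n$. By (6) and Chebyshev's inequality, also $\|\nu\|_2=O(1/n)$. For $f\in\mathcal F$, the polynomial $f-e$ has at most $m$ roots, so Cauchy–Schwarz gives
$$\nu(\Gamma_f)\le2/n+\sqrt m\,\|\nu\|_2=O(\sqrt m/n).$$
Since $\nu(\mathcal F)\le2/n$, we get $0\le\theta(\nu)=O(m^{(k-1)/2}/n^k)$. This is at most $\varepsilon$ when $C$ is large. By Lemma 9.1, $\mathrm{OPT}(\mu_e)=O(n)$.

*The family is hard.* Let $\mathcal D_0$ choose $\mu_e$ for a uniformly random $e$ of degree less than $m$. Let $\mathcal D_1$ choose $(1-\eta)\mu_f+\eta\delta_f$ for a uniformly random $f\in\mathcal F$, where $\eta=1/(10m)$. For $m\ge k$, under $\mathcal D_1$,
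$$\theta=\eta(1-\eta)^{k-1}\ge0.09/m>4\varepsilon.$$
At any $m$ distinct points, the values of $e$ are independent and uniform, and so are the values of $f$. Thus $m$ samples from a random $\mu_e$ have the same law as $m$ samples from a random $\mu_f$. The added atom changes this law by at most $m\eta=0.1$. Apply Lemma 9.2. ∎

## 11 An $\Omega(N^{1/2-1/k})$ lower bound on the ratio

The construction is inspired by $k$-fold Forrelation [AA15], where the threshold $d^{1-1/k}$ also appears [BS21, SSW21]. Here the observed coordinates are random, so a second-moment calculation suffices.

*Proof of Lemma 4.7.* Let $\Omega=[k]\times[d]\times\{\pm1\}$ and $D=kd$. For a distribution $\nu$, define $v_j(\nu)\in\mathbb R^d$ by
$$v_j(\nu)_i=D\,\big(\nu(j,i,1)-\nu(j,i,-1)\big).$$
For $\xi=(\xi_1,\dots,\xi_k)\in(\{\pm1\}^d)^k$, let $\mu_\xi$ be uniform on the set $E_\xi$ of the $D$ elements $(j,i,\xi_j(i))$. Then $v_j(\mu_\xi)=\xi_j$. The family consists of all the $\mu_\xi$.

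Let $T$ be a $k$-linear form on $\mathbb R^d$ with independent standard Gaussian coefficients, and put
$$\theta(\nu)=d^{-(k+1)/2}\,T(v_1(\nu),\dots,v_k(\nu)),\qquad\varepsilon=1/10.$$
We show that some realization of $T$ works.

*Each member is easy.* On any fixed tuple of unit vectors, $T$ is a standard Gaussian. Its supremum over all such tuples is at most twice its largest absolute value on a product of $1/(2k)$-nets, which has $e^{O(d)}$ points. So with probability $1-o(1)$ this supremum is $O(\sqrt d)$.

Assume this bound. If $\|\nu-\mu_\xi\|_2^2\le\delta/D$, then $\|v_j(\nu)-\xi_j\|_2\le\sqrt{2k\delta d}$ for all $j$. Consequently
$$|\theta(\nu)-\theta(\mu_\xi)|=O\big((1+\sqrt{2k\delta})^k-1\big),$$
which is at most $\varepsilon$ for a small constant $\delta$. Moreover,
$$\|\nu-\mu_\xi\|_2^2=\|\nu\|_2^2-\frac1D+\frac{2\nu(\Omega\setminus E_\xi)}D.$$
So $|\theta(\nu)-\theta(\mu_\xi)|>\varepsilon$ implies $\nu(\Omega\setminus E_\xi)>\delta/4$ or $\|\nu\|_2^2>(1+\delta/2)/D$.

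Reject if a sample falls outside $E_\xi$, or if the fraction of colliding pairs exceeds $(1+\delta/4)/D$. By (6), this test succeeds with $O(\sqrt d)$ samples. Lemma 9.1 gives $\mathrm{OPT}(\mu_\xi)=O(\sqrt d)$ for every $\xi$.

*Two distributions over inputs.* Choose $\xi_1,\dots,\xi_{k-1}$ uniformly. With $e_i$ denoting the standard basis vectors, let
$$G_i=d^{-(k-1)/2}\,T(\xi_1,\dots,\xi_{k-1},e_i),\qquad\xi_k(i)=s\cdot\mathrm{sgn}\,G_i.$$
The choice $s=-1$ defines $\mathcal D_0$, and $s=1$ defines $\mathcal D_1$. Over the choice of $T$, the $G_i$ are independent standard Gaussians. Hence $s\,\theta(\mu_\xi)=\frac1d\sum_i|G_i|$ exceeds $1/2$ with probability $1-o(1)$.

*Indistinguishability.* Take $m=\lfloor c\,d^{1-1/k}\rfloor$ samples. The positions $(j,i)$ that they reveal are independent of $T$, $\xi$ and $s$. Condition on these positions and on the revealed signs in the blocks $j<k$. This information has the same law for both values of $s$.

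Let $Q$ be the set of revealed positions in block $k$. For fixed $T$, let $P$ be the conditional law of $(\mathrm{sgn}\,G_i)_{i\in Q}$, and let $P_0$ be uniform on $\{\pm1\}^Q$. Let $\xi'_1,\dots,\xi'_{k-1}$ be a conditionally independent copy of the first $k-1$ blocks, with corresponding values $G'_i$. Then
$$1+\chi^2(P\|P_0)=2^{|Q|}\Pr\big[\mathrm{sgn}\,G_i=\mathrm{sgn}\,G'_i\text{ for all }i\in Q\big].$$

Now average over $T$, with both copies fixed. The pairs $(G_i,G'_i)$ are independent Gaussian pairs with correlation $\tau=\prod_{j<k}(\langle\xi_j,\xi'_j\rangle/d)$. Each pair has equal signs with probability $\frac12+\frac1\pi\arcsin\tau\le(1+|\tau|)/2$. Therefore
$$1+\mathbb E\chi^2(P\|P_0)\le\mathbb Ee^{m|\tau|}.$$

In each factor of $\tau$, the revealed coordinates contribute at most $m/d$. The others contribute a sum of at most $d$ independent signs, divided by $d$. Let $\zeta\le1$ be the largest absolute value of these last contributions. Hoeffding's inequality gives $\Pr[\zeta>t]\le2ke^{-dt^2/2}$. Since $k-1\ge2$,
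$$m|\tau|\le m(m/d+\zeta)^{k-1}\le2^k(c^k+m\zeta^2).$$
As $m=o(d)$, integrating the tail gives $\mathbb Ee^{2^km\zeta^2}=1+o(1)$. So $\mathbb E\chi^2(P\|P_0)\le10^{-4}$ for a small constant $c$ and all large $d$.

The law $P_0$ is invariant under flipping all signs. Hence the total variation distance between the sample laws of $\mathcal D_0$ and $\mathcal D_1$, averaged over $T$, is at most
$$2\,\mathbb E\,d_{\rm TV}(P,P_0)\le\sqrt{\mathbb E\chi^2(P\|P_0)}\le0.01.$$
By Markov's inequality, with probability at least $0.9-o(1)$ the form $T$ satisfies both the norm bound and all hypotheses of Lemma 9.2, with $a=-1/2$. Fix such a $T$ and apply that lemma. ∎

## References

[AA15] S. Aaronson and A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. STOC 2015.

[Ada26] T. Adar. Instance-optimal estimation of $L_2$-norm. arXiv:2602.21937, 2026.

[ADJ+11] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky and S. Pan. Competitive closeness testing. COLT 2011.

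[BC17] T. Batu and C. L. Canonne. Generalized uniformity testing. FOCS 2017.

[BCW25] G. Blanc, C. L. Canonne and E. Waingarten. Instance-optimal uniformity testing and tracking. arXiv:2508.02637, 2025.

[BDF26] M. Bun, R. Desai and R. Ferreira Pinto Jr. Testing distributions against bounded distinguishers. arXiv:2607.15645, 2026.

[BMP26] A. Bhattacharya, S. Mondal and P. Pradhan. Almost instance optimal sum and moment estimation using weighted sampling. arXiv:2610.08134, 2026.

[BS21] N. Bansal and M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. STOC 2021.

[CHL26] L. Cai, Q. Hu and W. Li. Asymptotic anytime-valid inference for U-statistics. arXiv:2605.14692, 2026.

[DKLR00] P. Dagum, R. Karp, M. Luby and S. Ross. An optimal algorithm for Monte Carlo estimation. SIAM Journal on Computing 29(5), 2000.

[FHQR24] D. J. Foster, Y. Han, J. Qian and A. Rakhlin. Online estimation via offline estimation: an information-theoretic framework. NeurIPS 2024.

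[GKK23] A. Gollakota, A. R. Klivans and P. K. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. STOC 2023.

[GLZ00] E. Giné, R. Latała and J. Zinn. Exponential and moment inequalities for U-statistics. High Dimensional Probability II, 2000.

[Hoe48] W. Hoeffding. A class of statistics with asymptotically normal distribution. Annals of Mathematical Statistics 19(3), 1948.

[Jay09] T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. APPROX-RANDOM 2009.

[LT91] M. Ledoux and M. Talagrand. Probability in Banach Spaces. Springer, 1991.

[NRTT24] S. Narayanan, V. Rozhoň, J. Tětek and M. Thorup. Instance-optimality in I/O-efficient sampling and sequential estimation. FOCS 2024.

[PAR10] T. Peel, S. Anthoine and L. Ralaivola. Empirical Bernstein inequalities for U-statistics. NIPS 2010.

[SSW21] A. A. Sherstov, A. A. Storozhenko and P. Wu. An optimal separation of randomized and quantum query complexity. STOC 2021.
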